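\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{center}
{\Large\bf The speed limit for damping a clamped--hinged\\[0.4ex]
Euler--Bernoulli beam by a bounded bending moment}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the uniform Euler--Bernoulli beam of unit length that is clamped at one end and controlled by a bending moment $u$ at a hinge at the other end. We prove that, in the worst case over initial states of energy norm $R$, no control with $|u|\le m$ brings the norm at time $t$ below $R-\kappa mt$, where $3.63<\kappa<3.64$. The constant $\kappa$ is sharp. Saturated proportional feedback, with any positive gain, reduces the norm of every finite energy state at any speed below $\kappa m$, up to an additive constant. This feedback is exponentially stabilizing uniformly on each ball of the energy space. For a fixed overshoot $M>1$, its decay rate on the ball of radius $R$ is asymptotic, as $R\to\infty$, to the best rate that controls with $|u|\le m$ can give.
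\end{abstract}

{\leftskip 10mm \rightskip 10mm \small\noindent{\bf Key words.}
Euler--Bernoulli beam equation, saturated feedback, exponential stability, optimal decay rate.\par}

\section{Introduction}

This paper deals with the controlled beam
\begin{equation}\label{beam}
\left\{\begin{array}{l}
w_{tt}(x,t)+w_{xxxx}(x,t)=0,\quad 0<x<1,\ t\ge0,\\[1mm]
w(0,t)=w_x(0,t)=w(1,t)=0,\\[1mm]
w_{xx}(1,t)=u(t),\qquad y(t)=w_{xt}(1,t).
\end{array}\right.
\end{equation}
The input $u$ is the moment applied at the hinge, and the output $y$ is the angular velocity there. We write $z=(w,w_t)$ and $\|z\|^2=\int_0^1(w_{xx}^2+w_t^2)\,dx$. Zhou \cite{Zhou} used a Riesz basis approach to obtain, for the feedback $u=-ky$ with $k>0$, constants $M,\mu>0$ such that
\begin{equation}\label{exp}
\|z(t)\|^2\le Me^{-\mu t}\|z(0)\|^2,\qquad t\ge0 .
\end{equation}
The output is not a bounded functional of the state. This feedback therefore calls for arbitrarily large moments even on states of small energy, which raises the following question.

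\smallskip
{\it Problem.} Suppose that the actuator only delivers moments with $|u|\le m$. Can \eqref{exp} still be achieved for all states with $\|z(0)\|\le R$? If so, what is the largest $\mu$, and how much is lost by simply clipping the proportional feedback, that is, by taking
\begin{equation}\label{sat}
u=-f(y),\qquad f(s)=\min\{k|s|,m\}\sgn s\ ?
\end{equation}

We show that \eqref{sat} achieves \eqref{exp} on every ball, and that to leading order on large balls it loses nothing. There is a constant $\kappa$ such that no control with $|u|\le m$ lowers the worst-case norm faster than at speed $\kappa m$, even if the initial state is known. The feedback \eqref{sat} attains every smaller speed up to an additive constant (Theorem \ref{speed}). We locate $\kappa$ between $3.63$ and $3.64$ (Theorem \ref{value}), and give explicit decay bounds on balls of every size (Theorem \ref{half}). For fixed $M>1$, both the best possible rate and the rate of \eqref{sat} are then asymptotic to $\lambda_M\kappa m/R$ as $R\to\infty$, with an explicit $\lambda_M$ (Theorem \ref{rate}). Optimality always refers to the worst initial state in a ball. We make no such claim for individual states.

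Linear moment feedback at a free end is treated in \cite{CKMWW,GY}, and linear feedback at the hinges of a viscously damped beam in \cite{Has}. For monotone or saturating feedback, strong stability is classical \cite{Sle,CP,LS}. Uniform decay in the energy space under boundary feedback is usually proved for $f$ growing linearly at infinity; see \cite{LT} for waves and \cite{Aug} for beams. Under saturation, decay estimates are available when the output is bounded a priori, because the control operator is bounded or the initial state is smoother; see \cite{MCP}. A beam with a saturating piezoelectric patch is studied by Lyapunov methods in \cite{PT}. For a string with saturated boundary damping, finite energy solutions can decay arbitrarily slowly \cite{VM,CMM}.

The closest optimality results that we know are those of Fedorov and Ovseevich, for finitely many oscillators \cite{FO1} and for a closed string \cite{FO2}. They construct asymptotically time-optimal controls of generalized dry friction type from the full state. The long-time mean of $|y|$ along free motions, which defines $\kappa$ below, is central in their work, and the duality behind our lower bound is classical. What we add is the attainment of the bound by a static output feedback, uniformly on balls of the energy space, and the evaluation of the constant.

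We work in the real Hilbert space
\[
\cH=V\times L^2(0,1),\qquad V=\{\phi\in H^2(0,1):\phi(0)=\phi'(0)=\phi(1)=0\},
\]
with the norm above. A \emph{regular trajectory} is a solution of \eqref{beam}, for some input, such that $w$ is locally bounded in time with values in $H^4\cap V$, and $w_t$ with values in $V$. Regular trajectories form a linear space. For any two of them, integration by parts gives
\begin{equation}\label{green}
\frac{d}{dt}\langle z,\tilde z\rangle=u\tilde y+\tilde uy,
\qquad\text{and in particular}\qquad \frac12\frac{d}{dt}\|z\|^2=uy .
\end{equation}

Let $\cF_k$ be the set of continuous, odd, nondecreasing functions $f$ with $0<f(s)\le ks$ for $s>0$. It contains the function in \eqref{sat}. For $f\in\cF_k$ or $f=0$, put
\[
A_f(\phi,\psi)=(\psi,-\phi''''),\qquad
D(A_f)=\{(\phi,\psi)\in(H^4\cap V)\times V:\phi''(1)=-f(\psi'(1))\}.
\]
This operator is dissipative by the computation in \eqref{green}. Its domain is dense, since it contains the pairs with $\phi''(1)=0$ and $\psi\in C_c^\infty(0,1)$. The equation $(I-A_f)(\phi,\psi)=(g_1,g_2)$ is solved by $\phi=\psi+g_1$, where $\psi$ minimizes over $V$ the coercive convex functional
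\[
\frac12\int_0^1\big[(\psi''+g_1'')^2+(\psi-g_2)^2\big]dx+\int_0^{\psi'(1)}f(s)\,ds .
\]
Hence $A_f$ is maximal dissipative. By \cite[Theorem 3.1]{Bre} it generates a semigroup $S_f(t)$ of contractions of $\cH$, which fixes $0$. Orbits starting in $D(A_f)$ remain there with $\|A_fz(t)\|$ bounded, so they are regular trajectories with $u=-f(y)$.

The operator $A_0$ is skew-adjoint. For $p\in D(A_0)$, let $y_p$ be the output of the free motion $e^{tA_0}p$. For any $z_0\in\cH$ and any bounded measurable input $u$, the state $z(t)$ is defined as usual by transposition:
\begin{equation}\label{transp}
\langle z(t),e^{tA_0}p\rangle=\langle z_0,p\rangle+\int_0^tu\,y_p\,ds,\qquad p\in D(A_0).
\end{equation}
We put $\|z(t)\|=\infty$ if $z(t)\notin\cH$. Regular trajectories satisfy \eqref{transp} by \eqref{green}. If $|f|\le m$, then every orbit of $S_f$ satisfies it with some $|u|\le m$, as one sees by taking a weak$^*$ limit of the inputs of regular orbits.

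Finally, define
\begin{equation}\label{kappa}
\Gamma(T)=\inf\Big\{\int_0^T|y_p|\,dt:\ p\in D(A_0),\ \|p\|=1\Big\},\qquad
\kappa=\sup_{T>0}\frac{\Gamma(T)}{T}.
\end{equation}
Since $e^{tA_0}$ is unitary, $\Gamma(T)\ge\lfloor T/T_1\rfloor\Gamma(T_1)$ for all $T,T_1>0$. Therefore $\kappa=\lim_{T\to\infty}\Gamma(T)/T$.

\section{The main results and their proofs}

We begin with the speed limit and its attainment.

\begin{theorem}\label{speed}
Let $m>0$ and let $\kappa$ be given by \eqref{kappa}.
\begin{itemize}
\item[\rm(i)] For all $R,t>0$, the solutions of \eqref{beam} satisfy
\[
\sup_{\|z_0\|=R}\ \inf_{\|u\|_{L^\infty}\le m}\|z(t)\|\ \ge\ R-\kappa mt .
\]
\item[\rm(ii)] Let $k>0$ and $f\in\cF_k$ with $\sup f=m$. For every $0<v<\kappa m$ there is a constant $C=C(f,v)$ such that
\begin{equation}\label{linear}
\|S_f(t)z_0\|\le\max\{\|z_0\|-vt,\,0\}+C,\qquad z_0\in\cH,\ t\ge0 .
\end{equation}
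\end{itemize}
\end{theorem}

\noindent{\bf Proof.} There are four steps.

\smallskip\noindent
Step 1. We prove (i). Take a unit vector $p\in D(A_0)$ and $z_0=Rp$. By \eqref{transp}, every input with $|u|\le m$ gives
\[
\|z(t)\|\ge R-m\int_0^t|y_p|\,ds .
\]
The supremum of the right side over $p$ is $R-m\Gamma(t)\ge R-\kappa mt$.

\smallskip\noindent
Step 2. We derive an energy inequality in which $y$ appears only to the first power. Let $r(x)=2x^2-x^3$, and for $z=(\phi,\psi)\in\cH$ put
\[
\theta(z)=\phi'(1),\qquad P(z)=\int_0^1r\psi\,dx,\qquad
L(z)=\int_0^1\psi\,\big(x\phi'-\theta(z)r\big)\,dx .
\]
We claim that every regular trajectory satisfies
\begin{equation}\label{mult}
\frac12\int_0^T\|z\|^2dt\le L(z(0))-L(z(T))+\frac12\int_0^Tu^2dt+\int_0^T|y|\,|P(z)|\,dt .
\end{equation}
Write $\theta=w_x(1,t)$, so that $\theta'=y$, and let $W=xw_x-\theta r$. This is the classical multiplier $xw_x$ (see \cite{CDKP}), corrected so that the shear force at the hinge drops out. Indeed, $r(1)=r'(1)=1$, so $W(0)=W_x(0)=W(1)=0$ and $W_x(1)=u$. Moreover $\int_0^1w_{xx}\,dx=\int_0^1xw_{xx}\,dx=\theta$, which gives $\int_0^1r''w_{xx}\,dx=-2\theta$. Hence
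\begin{align*}
\int_0^1w_{xxxx}W\,dx&=-u^2+\int_0^1w_{xx}\,(2w_{xx}+xw_{xxx}-\theta r'')\,dx\\
&=-\frac12u^2+\frac32\int_0^1w_{xx}^2\,dx+2\theta^2 .
\end{align*}
Since $w_t(1,t)=0$, we also have $\int_0^1w_tW_t\,dx=-\frac12\int_0^1w_t^2\,dx-yP(z)$. Thus
\[
\frac{d}{dt}L(z)=-\frac12\int_0^1w_t^2\,dx-\frac32\int_0^1w_{xx}^2\,dx-2\theta^2+\frac12u^2-yP(z),
\]
and \eqref{mult} follows. For later use, note that $\|r\|_{L^2}^2=29/105$, $\|x\phi'\|_{L^2}\le\frac12\|\phi''\|_{L^2}$ and $|\theta(z)|\le3^{-1/2}\|\phi''\|_{L^2}$. These give
\begin{equation}\label{LP}
|L(z)|\le\tfrac12\|z\|^2,\qquad |P(z)|\le\|z\| .
\end{equation}

\smallskip\noindent
Step 3. We claim that for each $0<\kappa'<\kappa$ there are $T,\eta>0$ such that, for every regular trajectory,
\begin{equation}\label{obs}
\|u\|_{L^\infty(0,T)}\le\eta\|z(0)\|\quad\Longrightarrow\quad\int_0^T|y|\,dt\ge\kappa'T\|z(0)\| .
\end{equation}
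This does not follow by continuity from the case $u=0$, because an input of small amplitude can change the state by a large amount (see Remark \ref{dist}).

Choose $T>1$ with $\Gamma(T-1)>\kappa'T$. If no $\eta$ works, there are regular trajectories $z_j$ with
\[
\|z_j(0)\|=1,\qquad\|u_j\|_{L^\infty(0,T)}\to0,\qquad\int_0^T|y_j|\,dt\le\kappa'T .
\]
By \eqref{green}, $\|z_j(t)\|\to1$ uniformly on $[0,T]$. Pass to a subsequence along which $z_j(0)$ converges weakly to some $p\in\cH$, and put $\zeta(t)=e^{tA_0}p$. By \eqref{transp},
\[
\sup_{0\le t\le T}|\langle e^{-tA_0}z_j(t)-p,\,q\rangle|\to0\qquad\text{for each }q\in D(A_0).
\]
The $z_j$ are uniformly bounded and $D(A_0)$ is dense, so this holds uniformly for $q$ in any compact subset of $\cH$. Taking the set $\{e^{-tA_0}\xi:0\le t\le T\}$, we obtain
\begin{equation}\label{weak}
\sup_{0\le t\le T}|\langle z_j(t)-\zeta(t),\xi\rangle|\to0\qquad\text{for each }\xi\in\cH .
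\end{equation}
In particular, $\theta(z_j)\to\theta(\zeta)$ and $P(z_j)\to P(\zeta)$ uniformly on $[0,T]$.

Next we show that no energy is lost in the limit. Apply \eqref{mult} to $z_j-z_l$ and let $j,l\to\infty$. The two terms with $L$ tend to zero, because \eqref{weak} and the compact embedding $V\subset C^1[0,1]$ make $w_j(\cdot,0)$ and $w_j(\cdot,T)$ converge in $C^1$. The term with $(u_j-u_l)^2$ tends to zero. The last term is at most $2\kappa'T\sup_t|P(z_j-z_l)|$, which tends to zero as well. So $z_j$ converges in $L^2(0,T;\cH)$. Its limit is $\zeta$ by \eqref{weak}, and therefore $\|p\|=1$.

For $0<h<1$, the vector $p_h=h^{-1}\int_0^h\zeta(s)\,ds$ belongs to $D(A_0)$. Its output is $h^{-1}[\theta(\zeta(t+h))-\theta(\zeta(t))]$. Consequently
\[
\Gamma(T-1)\|p_h\|\le\int_0^{T-1}|y_{p_h}|\,dt
=\lim_{j\to\infty}\int_0^{T-1}\Big|\frac1h\int_t^{t+h}y_j\,ds\Big|\,dt\le\kappa'T .
\]
As $h\to0$ we have $\|p_h\|\to1$, which contradicts the choice of $T$.

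\smallskip\noindent
Step 4. We prove (ii). Choose $0<m'<m$ and $0<\kappa'<\kappa$ with $m'\kappa'>v$, and take $T,\eta$ from Step 3. By density it suffices to treat $z_0\in D(A_f)$. Since $f(s)\to m$ as $s\to\infty$, there is $B>0$, depending only on $f$ and $m'$, such that
\begin{equation}\label{sector}
|u|\le B,\qquad uy\le B-m'|y| .
\end{equation}
From here on we use only \eqref{sector}. Put $\rho_n=\|z(nT)\|$ and
\[
R_0=\max\{B/\eta,\ B/(m'\kappa'-v),\ vT\}.
\]
If $\rho_n\ge R_0$, then \eqref{obs} applies on $[nT,(n+1)T]$, and \eqref{green} gives
\[
\rho_{n+1}^2\le\rho_n^2-2m'\kappa'T\rho_n+2BT\le\rho_n^2-2vT\rho_n\le(\rho_n-vT)^2 .
\]
In all cases $\|z(t)\|\le\rho_n+\sqrt{2BT}$ on that interval. By induction,
\[
\rho_n\le\max\{\rho_0-nvT,\ R_0+\sqrt{2BT}\}.
\]
This gives \eqref{linear} with $C=R_0+2\sqrt{2BT}$. \hfill$\Box$

\medskip
Theorem \ref{speed}(ii) has content only if $\kappa>0$, and this is a property of the beam. For the string $w_{tt}=w_{xx}$ with $w(0,t)=0$, $u=w_x(1,\cdot)$ and $y=w_t(1,\cdot)$, the corresponding constant is zero: a narrow pulse of unit energy has an output of small $L^1$ norm. Our second result evaluates $\kappa$ to within $0.11\%$.

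\begin{theorem}\label{value}
Let $\tau_1=3.9266\ldots$ be the least positive root of $\tan\tau=\tanh\tau$, and put
\[
\kappa_1=\frac{2\sqrt2\,\tau_1}{\pi}\left(\frac{\sqrt{\cosh2\tau_1}+1}{\sqrt{\cosh2\tau_1}-1}\right)^{1/2}=3.635\ldots
\]
Then $\kappa_1\cos(\pi/68)\le\kappa\le\kappa_1$. In particular, $3.63<\kappa<3.64$.
\end{theorem}

\noindent{\bf Proof.} The number $\kappa_1$ will turn out to be the mean of $|y|$ for the first mode. The work is to show that no mixture of modes has a much smaller mean.

\smallskip\noindent
Step 1. We compute the free modes. They solve $\phi''''=\tau^4\phi$ with $\phi\in V$ and $\phi''(1)=0$. In the variable $s=1-x$ they are multiples of $\sin\tau s-\gamma\sinh\tau s$, where
\[
\sin\tau=\gamma\sinh\tau,\qquad\cos\tau=\gamma\cosh\tau .
\]
Thus $\gamma^2=1/\cosh2\tau$ and $\tan\tau=\tanh\tau$. The last equation is equivalent to $\tan(\pi/4-\tau)=e^{-2\tau}$. The function $\tau+\arctan e^{-2\tau}$ increases strictly from $\pi/4$ on $[0,\infty)$, so the positive roots are
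\begin{equation}\label{roots}
\tau_n=t_n-\varepsilon_n,\qquad t_n=(n+\tfrac14)\pi,\qquad\varepsilon_n=\arctan e^{-2\tau_n},\qquad n\ge1 .
\end{equation}
(In \cite{Zhou} these open-loop roots are listed with $n+\frac12$ in place of $n+\frac14$. We use no result of that paper.) From $\tau_1>\pi$ we get $\varepsilon_1<e^{-2\pi}<0.002$. Substituting this in \eqref{roots}, with $e^{-2t_1}=3.8820\ldots\times10^{-4}$, gives
\begin{equation}\label{eps}
3.88\times10^{-4}<\varepsilon_1<3.9\times10^{-4},\qquad0<\varepsilon_n\le\varepsilon_1 .
\end{equation}

Direct integration gives $\int_0^1(\sin\tau s-\gamma\sinh\tau s)^2ds=(1-\gamma^2)/2$. Let $\phi_n$ be the $n$th mode, normalized in $L^2$, with $b_n=\phi_n'(1)>0$. Then
\[
b_n^2=2\tau_n^2\,\frac{1-\gamma_n}{1+\gamma_n},\qquad\gamma_n=\frac{(-1)^n}{\sqrt{\cosh2\tau_n}} .
\]
Here $\sqrt{\cosh2\tau_1}=35.87\ldots$, so $b_1=5.710\ldots$ and $\kappa_1=2b_1/\pi$. For $n\ge2$ we have $|\gamma_n|<\sqrt2\,e^{-7}<0.0013$, and hence $b_n^2\ge19.6\,(n+\frac14)^2$. The ratios $q_n=b_1^2/b_n^2$ are therefore at most $1.67\,(n+\frac14)^{-2}$. Using $(n+\frac14)^{-2}\le(n-\frac14)^{-1}-(n+\frac34)^{-1}$, we find
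\begin{equation}\label{weights}
q_n\le\frac12\quad(n\ge2),\qquad\sum_{n\ge2}q_n\le\frac{1.67}{1.75}<1,\qquad
\sum_{n>N}b_n^{-2}\le\frac1{16N}\quad(N\ge1).
\end{equation}

Put $\omega_n=\tau_n^2$. The free motion starting from a unit vector $p\in D(A_0)$ has the form $w=\sum a_n\omega_n^{-1}\sin(\omega_nt+\alpha_n)\phi_n$, with $a_n\ge0$, $\sum a_n^2=1$ and $\sum\omega_n^2a_n^2<\infty$. Its output is the absolutely convergent series
\begin{equation}\label{series}
y_p(t)=\sum_{n\ge1}c_n\cos(\omega_nt+\alpha_n),\qquad c_n=b_na_n .
\end{equation}
Taking $a_1=1$ shows that $\kappa\le2b_1/\pi=\kappa_1$.

\smallskip\noindent
Step 2. We claim that the frequencies have no resonance of order at most $200$:
\begin{equation}\label{nonres}
\nu_n\in\mathbb Z,\quad0<\sum_n|\nu_n|\le200\quad\Longrightarrow\quad\sum_n\nu_n\omega_n\ne0 .
\end{equation}
By \eqref{roots} and \eqref{eps},
\[
\omega_n=\frac{\pi^2}{16}(4n+1)^2-\delta_n,\qquad
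\delta_n=\varepsilon_n(2t_n-\varepsilon_n),\qquad
0.999<\frac{\delta_n}{2t_ne^{-2t_n}}<1.001 .
\]
It follows that $\delta_1<0.00306$ and $\delta_{n+1}/\delta_n<1.003\cdot\frac95e^{-2\pi}<1/290$. If $\sum\nu_n\omega_n=0$, then $\sum\nu_n\delta_n$ is an integer multiple of $\pi^2/16$. Its modulus is less than $0.612<\pi^2/16$, so it vanishes. For the least $n$ with $\nu_n\ne0$ we then get $\delta_n\le199\,\delta_{n+1}<\delta_n$, which is impossible.

\smallskip\noindent
Step 3. We treat three independent phases. Let $\mathbb E$ denote the mean over the angles, and let $Y(\varphi)=\beta_1\cos\varphi_1+\beta_2\cos\varphi_2+\beta_3\cos\varphi_3$ with $\beta_1,\beta_2,\beta_3\ge0$. We claim that there is a real trigonometric polynomial $G$, of degree at most $66$ in each variable, such that
\begin{equation}\label{cert}
|G|\le1,\qquad\mathbb E(GY)\ge\frac2\pi\cos\Big(\frac\pi{68}\Big)\Big(\beta_1^2+\frac{\beta_2^2+\beta_3^2}2\Big)^{1/2}.
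\end{equation}
For $0\le s\le1$, Parseval's identity for $(1+se^{i\varphi})^{1/2}$ gives $\mathbb E|1+se^{i\varphi}|\ge1+s^2/4\ge(1+s^2/2)^{1/2}$. Since $\mathbb E|a+be^{i\varphi}|$ is a symmetric function of $|a|$ and $|b|$, we deduce
\[
\mathbb E|a+be^{i\varphi}|\ge(|a|^2+|b|^2/2)^{1/2},\qquad a,b\in\mathbb C .
\]
Average $|Y|$ over a common rotation of the three angles. Then apply the last inequality in $\varphi_3$, Jensen's inequality, and the last inequality in $\varphi_2$. The result, a special case of Helson's inequality \cite{Hel}, is
\[
\mathbb E|Y|=\frac2\pi\,\mathbb E|\beta_1+\beta_2e^{i\varphi_2}+\beta_3e^{i\varphi_3}|
\ge\frac2\pi\Big(\beta_1^2+\frac{\beta_2^2+\beta_3^2}2\Big)^{1/2}.
\]
The Fej\'er--Korovkin kernel
\[
K(\varphi)=\frac1{34}\Big|\sum_{n=1}^{67}\sin\Big(\frac{n\pi}{68}\Big)e^{in\varphi}\Big|^2
\]
is even and nonnegative. It has degree $66$, mean $1$ and first Fourier coefficient $\cos(\pi/68)$. Let $G$ be the convolution of $\sgn Y$ with $K(\varphi_1)K(\varphi_2)K(\varphi_3)$. Then $|G|\le1$ and $\mathbb E(GY)=\cos(\pi/68)\,\mathbb E|Y|$, which proves \eqref{cert}.

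\smallskip\noindent
Step 4. We bound $I=T^{-1}\int_0^T|y_p|\,dt$ from below, uniformly in the unit vector $p\in D(A_0)$. Let $c_*=\max_nc_n$. We have $|\omega_n-\omega_l|\ge(n-l)^2$ and $\omega_n+\omega_l\ge l^2$. Termwise integration of \eqref{series} therefore gives an absolute constant $C_0$ with
\[
\Big|\frac1T\int_0^Ty_p(t)e^{-i(\omega_nt+\alpha_n)}dt-\frac{c_n}2\Big|\le\frac{C_0c_*}T\qquad\text{for all }n .
\]
Assume $T\ge4C_0$. Then $c_*\le4I$. Fix $N\ge3$. By \eqref{weights}, $\sum_{n>N}a_n^2\le I^2/N$, and so
\begin{equation}\label{tail}
\Big(\sum_{n\le N}a_n^2\Big)^{1/2}\ge1-\frac I{\sqrt N}.
\end{equation}
Let $c_j\ge c_l$, with $j\ne l$, be the two largest of $c_2,\dots,c_N$. Again by \eqref{weights},
\begin{equation}\label{three}
b_1^2\sum_{n\le N}a_n^2=c_1^2+\sum_{n=2}^Nq_nc_n^2\le c_1^2+q_jc_j^2+(1-q_j)c_l^2\le c_1^2+\frac{c_j^2+c_l^2}2 .
\end{equation}
Take $Y$ and $G$ from Step 3 with $(\beta_1,\beta_2,\beta_3)=(c_1,c_j,c_l)$, and put
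\[
g(t)=G(\omega_1t+\alpha_1,\ \omega_jt+\alpha_j,\ \omega_lt+\alpha_l).
\]
The product $gy_p$ is a sum of exponentials with frequencies $\nu_1\omega_1+\nu_2\omega_j+\nu_3\omega_l\pm\omega_n$, where $|\nu_1|,|\nu_2|,|\nu_3|\le66$ and $n\ge1$. Each coefficient has modulus at most $c_*$. These combinations have order at most $199$, so by \eqref{nonres} only the trivial ones vanish. The corresponding terms add up to $\mathbb E(GY)$.

For given $N$ there are finitely many choices of $j,l,\nu_1,\nu_2,\nu_3$. For each of them the reciprocals of the nonzero frequencies are absolutely summable in $n$. Hence, with $C_N$ depending only on $N$,
\[
I\ge\frac1T\int_0^Tg\,y_p\,dt\ge\mathbb E(GY)-\frac{C_Nc_*}T .
\]
Combining this with \eqref{cert}, \eqref{tail}, \eqref{three} and $c_*\le4I$, we obtain
\[
\Big(1+\frac{4C_N}T+\frac{\kappa_1}{\sqrt N}\Big)I\ge\kappa_1\cos\frac\pi{68}.
\]
Take the infimum over $p$, let $T\to\infty$, and then let $N\to\infty$. This gives $\kappa\ge\kappa_1\cos(\pi/68)$. The numerical bound follows from $\cos(\pi/68)>0.9989$. \hfill$\Box$

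\begin{remark}
If the $\omega_n$ are linearly independent over $\mathbb Q$, kernels of any degree can be used in Steps 3 and 4, and then $\kappa=\kappa_1$. We do not know whether they are independent.
\end{remark}

\begin{remark}\label{dist}
The motivation in \cite{Zhou} comes from matched disturbances, and the proof of Theorem \ref{speed} allows for a disturbance in the moment. Let $u=u_c+d$, where the control satisfies $|u_c|\le m$ and the disturbance satisfies $|d|\le d_0$. If $d_0<m$ and $u_c=-f(y)$ with $f$ as in Theorem \ref{speed}(ii), then \eqref{sector} holds with any $m'<m-d_0$. So all regular trajectories obey the bound \eqref{linear} with any $0<v<\kappa(m-d_0)$. On the other hand, for a unit vector $p\in D(A_0)$, the choice $z_0=Rp$ and $d=d_0\sgn y_p$ in \eqref{transp} gives
\[
\|z(t)\|\ge R-(m-d_0)\int_0^t|y_p|\,ds
\]
for every $u_c$. Thus the speed $\kappa(m-d_0)$ cannot be improved. If $d_0>m$, take for $p$ a high mode. Since $b_n\to\infty$, the right side becomes arbitrarily large at any given $t>0$, even for $R=0$.
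\end{remark}

The constant $C$ in \eqref{linear} comes from a compactness argument, and \eqref{linear} says nothing about small states. The next result gives explicit bounds at every scale, for bounded and unbounded $f$. Define the halving time
\[
\cT_f(R)=\inf\{t\ge0:\ \|S_f(t)z_0\|\le R/2\ \text{ whenever }\|z_0\|\le R\}.
\]

\begin{theorem}\label{half}
For every $k>0$, $f\in\cF_k$ and $R>0$,
\begin{equation}\label{halving}
\frac R{48f(6R)}\le\cT_f(R)\le16+4k+\frac{8R}{f(R/16)} .
\end{equation}
For such $f$, estimate \eqref{exp} holds on each ball of $\cH$, with constants depending on the ball, if and only if $\liminf_{s\to0}f(s)/s>0$. It holds on all of $\cH$ with fixed constants if and only if $\inf_{s>0}f(s)/s>0$. For the feedback \eqref{sat} and every $z_0\in\cH$,
\begin{equation}\label{explicit}
\|S_f(t)z_0\|\le2^{1-t/T_0}\|z_0\|,\qquad T_0=16+4k+\frac{128}k+\frac{8\|z_0\|}m .
\end{equation}
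\end{theorem}

\noindent{\bf Proof.}
Step 1. We prove the upper bound. Let $z_0\in D(A_f)$ with $\|z_0\|\le R$, and suppose that $\|z(t)\|>R/2$. Then $R/2<\|z\|\le R$ on $[0,t]$, and $\int_0^tyf(y)\,ds\le R^2/2$ by \eqref{green}. Since $f\in\cF_k$,
\[
u^2\le k\,yf(y),\qquad|y|\le\frac R{16}+\frac{yf(y)}{f(R/16)} .
\]
Inserting these bounds and \eqref{LP} in \eqref{mult} gives
\[
\frac{tR^2}8\le R^2+\frac{kR^2}4+\frac{tR^2}{16}+\frac{R^3}{2f(R/16)} .
\]
So $t$ is at most the right side of \eqref{halving}. General initial states are handled by density.

\smallskip\noindent
Step 2. We prove the lower bound. The state $z_0=R(\phi_1/\omega_1,0)$ has norm $R$ and lies in $D(A_f)\cap D(A_0)$. Compare $z=S_f(t)z_0$ with $\tilde z=e^{tA_0}z_0$, whose output satisfies $|\tilde y|\le b_1R\le6R$. By \eqref{green},
\[
\frac12\frac d{dt}\|z-\tilde z\|^2=f(y)(\tilde y-y)\le6Rf(6R),
\]
because the middle expression is positive only when $y$ lies between $0$ and $\tilde y$. If $\|z(t)\|\le R/2$, then $R^2/4\le\|z(t)-\tilde z(t)\|^2\le12tRf(6R)$, as required.

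\smallskip\noindent
Step 3. If $\cT_f\le T_0$ on $(0,R]$, repeated halving gives $\|S_f(t)z_0\|\le2^{1-t/T_0}\|z_0\|$ for $\|z_0\|\le R$. Conversely, \eqref{exp} on that ball implies that $\cT_f$ is bounded on $(0,R]$. The same holds with $(0,\infty)$ in place of $(0,R]$. Both equivalences now follow from \eqref{halving}. For \eqref{sat} we have $R/f(R/16)\le16/k+R/m$, which gives \eqref{explicit}. \hfill$\Box$

\medskip
We can now answer the Problem. For $M>1$, let $\lambda_M$ be the unique root $\lambda>2$ of $4e^{\lambda-2}=M\lambda^2$.

\begin{theorem}\label{rate}
Fix $m>0$ and $M>1$.
\begin{itemize}
\item[\rm(i)] Let $R,\mu>0$. If every state with $\|z_0\|\le R$ admits an input with $|u|\le m$ for which \eqref{exp} holds, then $\mu\le\lambda_M\kappa m/R$.
\item[\rm(ii)] Let $f$ be given by \eqref{sat} with any fixed $k>0$. Let $\mu_f(R)$ be the supremum of the rates $\mu$ for which the closed loop satisfies \eqref{exp} whenever $\|z_0\|\le R$. Then
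\[
\lim_{R\to\infty}R\,\mu_f(R)=\lambda_M\kappa m .
\]
\end{itemize}
\end{theorem}

\noindent{\bf Proof.}
Put $\Psi(\lambda)=\max_{0\le s\le1}(1-s)^2e^{\lambda s}$. It equals $1$ for $\lambda\le2$. For $\lambda\ge2$ it equals $4\lambda^{-2}e^{\lambda-2}$ and increases strictly. In particular $\Psi(\lambda_M)=M$.

Under the hypothesis of (i), Theorem \ref{speed}(i) at time $t=sR/(\kappa m)$ gives $(1-s)^2\le Me^{-\mu Rs/(\kappa m)}$ for $0\le s\le1$. So $\Psi(\mu R/(\kappa m))\le M$. This proves (i), and also $R\mu_f(R)\le\lambda_M\kappa m$.

For the other half of (ii), fix $0<\lambda<\lambda_M$ and $0<v<\kappa m$. It suffices to show that \eqref{exp} holds with $\mu=\lambda v/R$ when $R$ is large. Take $C$ from \eqref{linear}, and choose $R_1\ge C$ so large that
\[
\sqrt{\Psi(\lambda)}+\frac{2Ce^{\lambda/2}}{R_1}\le\sqrt M .
\]
By \eqref{explicit} there is $\sigma>0$, independent of $R$, such that
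\begin{equation}\label{small}
\|S_f(t)z_0\|\le\min\{1,2e^{-\sigma t}\}\|z_0\|\qquad\text{for }\|z_0\|\le R_1 .
\end{equation}
For large $R$ we have $\mu\le2\sigma$ and $2^{\mu/\sigma}\le M$. Then \eqref{small} implies \eqref{exp} for $\|z_0\|\le R_1$.

Now let $R_1<\rho=\|z_0\|\le R$, so that $\mu\rho/v\le\lambda$. For $t=s\rho/v$ with $0\le s\le1$, estimate \eqref{linear} gives
\[
e^{\mu t/2}\|z(t)\|\le e^{\lambda s/2}\big((1-s)\rho+C\big)\le\sqrt{\Psi(\lambda)}\,\rho+Ce^{\lambda/2}\le\sqrt M\rho .
\]
At time $\rho/v$ the norm is at most $C\le R_1$. For $t\ge\rho/v$, estimate \eqref{small} therefore gives $e^{\mu t/2}\|z(t)\|\le2Ce^{\lambda/2}\le\sqrt M\rho$. Thus \eqref{exp} holds on the whole ball. \hfill$\Box$

\end{document}
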